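# Factor Augmented Quantile Regression with Heavy-Tailed Covariates: Sharp Moment Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor augmented quantile regression is meant for heavy-tailed data, but the theorem of Wei, Tang, Guo, Hao and Shi assumes sub-Gaussian covariates. It gives the rate $s^{3/2}\sqrt{\log d\log n/n}$ for sparsity $s$ up to about $n^{1/5}$. We determine what can be achieved when the latent factors and idiosyncratic components have only $\nu\ge2$ moments. Suppose that $s\log(ed/s)=o(n)$, $s=o(d)$ and the coefficients are bounded in $\ell_2$. The original estimator attains the minimax rate for the sparse effects when $\nu\ge5/2$. This threshold is sharp: below it, principal components create a bias whose worst-case order at fixed sparsity is exactly $n^{-(\nu-1)/3}$. Clipping the observations in the principal component step removes the bias, and then uniformly integrable second moments suffice. The dense effects need four moments, since the minimax rate for the whole parameter is $\sqrt{s\log(ed/s)/n}+\sqrt{s/d}+n^{2/\nu-1}$ for $2<\nu\le4$.

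## 1 Introduction

Large economic and financial datasets tend to be both strongly correlated and heavy-tailed. When the response is one series of such a panel and the covariates are the others, the covariates are unlikely to have lighter tails than the response. A robust loss protects against large regression errors. It does not obviously protect a procedure that begins by extracting principal components from the covariates.

Two lines of work address parts of this problem. The first concerns sparse regression with observed covariates. Penalized quantile regression was analyzed by Belloni and Chernozhukov [3] and, with convolution smoothing, by Tan et al. [18]. Oliveira [15] showed that normalizing the columns gives restricted eigenvalue bounds under four moments; see [19, 23] for recent work on heavy-tailed designs. The second line concerns robust factor analysis. Elliptical factor models can be estimated without moments [4, 11]. Truncation handles factor-adjusted autoregressions with slightly more than two moments, at rates that depend on the number of moments [6].

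Fan et al. [9] combined sparse and dense effects in one linear model, with sub-Gaussian covariates. Recently, Babii et al. [1] obtained sharper logarithmic factors for a least squares version. They assume four idiosyncratic moments, sub-Gaussian noise and a restricted eigenvalue condition on the estimated design. Wei et al. [21] introduced the factor augmented quantile regression (FAQR) model studied here. Their Theorem 1 gives the $\ell_2$ rate $s^{3/2}\sqrt{\log d\log n/n}$, assuming sub-Gaussian covariates and $s(\log d\log n/n)^{1/5}\to0$.

This paper strengthens that theorem and identifies how many moments each part of the problem needs. Its contributions are as follows.

1. **The original estimator and $5/2$ moments.** We bound the error of the estimator of [21] for every $\nu\ge2$ and nearly linear sparsity. The bound is minimax for the sparse effects when $\nu\ge5/2$. A matching example shows that the estimator is polynomially suboptimal when $2<\nu<5/2$.
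2. **Two moments after clipping.** A small change in the principal component step restores the minimax rate under uniformly integrable second moments. Neither ellipticity nor independence of the factors and idiosyncratic components is needed.
3. **Four moments for the dense effects.** We find the minimax rate for the whole parameter, up to constants, for every $\nu\in(2,4]$.

Section 2 describes the model and the estimators. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the Supplementary Materials below.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbb E_n$ for the average over $i\le n$. For a matrix $A$ with $n$ rows, $\|A\|_n=\|A\|_{\mathbb F}/\sqrt n$. The $i$th row of a matrix $A$, as a column vector, is $A_i$, and its $j$th column is $A_{\cdot j}$. "W.h.p." means with probability tending to one. The model may change with $n$, but $M$, $\tau$, $\nu$, the kernel and the constants in the assumptions are fixed. The positive constants $c,C$ depend only on these.

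## 2 Model and Estimators

### 2.1 Factor Augmented Quantile Regression Model

We observe $n$ i.i.d. copies of $(X,Y)$, where
$$
X=Bf+u\in\mathbb R^d,\qquad Y=u^\top\beta^*+f^\top\gamma^*+\varepsilon,\qquad \Pr(\varepsilon\le0\mid f,u)=\tau .
$$
The factors $f\in\mathbb R^M$ and the idiosyncratic components $u$ are latent. As in the theory of [21], $M$ is known. Write
$$
Z=(u^\top,f^\top)^\top,\quad \theta^*=(\beta^{*\top},\gamma^{*\top})^\top,\quad \varphi^*=\gamma^*-B^\top\beta^*,\quad \phi=\|\varphi^*\| .
$$
In matrix form, $\mathbb X=FB^\top+U$ and $\mathbb Z=(U,F)$.

### 2.2 Estimation

#### 2.2.1 Factor Estimation

Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$, where
$$
\omega_i=1\quad\text{(ordinary PCA)}\qquad\text{or}\qquad \omega_i=\min\{1,\sqrt d/\|X_i\|\}\quad\text{(clipped PCA)}.
$$
Let $\hat V\in\mathbb R^{d\times M}$ contain the leading right singular vectors of $\Omega\mathbb X$, and set
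$$
\hat W=\hat V(\hat V^\top\mathbb X^\top\mathbb X\hat V/n)^{-1/2},\quad \hat F=\mathbb X\hat W,\quad \hat B=\mathbb X^\top\hat F/n,\quad \hat U=\mathbb X-\hat F\hat B^\top. \tag{1}
$$
Ordinary PCA gives exactly the estimates in [21]. Clipping is a familiar device in covariance estimation [10, 12]. Here it only selects the directions $\hat V$. The factors are projections of the unclipped data, in the spirit of Fan and Liao [8].

#### 2.2.2 Smoothed Penalized Quantile Regression

Let $\rho_\tau(y)=y\{\tau-\mathbb I(y<0)\}$ and $\ell_h(y)=\int\rho_\tau(y+hz)K(z)\,dz$, where $K$ is a kernel and $h\ge0$. Let $\hat Z_i=(\hat u_i^\top,\hat f_i^\top)^\top$, and let $\hat\sigma_j^2$ be the empirical variance of its $j$th coordinate. Following [21], take any
$$
(\hat\beta,\hat\gamma)\in\operatorname*{argmin}_{\theta\in\mathbb R^{d+M}}\Big\{\mathbb E_n\ell_h(Y_i-\hat Z_i^\top\theta)+\lambda\sum_j\hat\sigma_j|\theta_j|\Big\}. \tag{2}
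$$
The fitted quantile function is $\hat q(x)=(x-\hat B\hat W^\top x)^\top\hat\beta+x^\top\hat W\hat\gamma$.

We also consider a refitted estimate of $\gamma^*$. Let $\mathbb X^\dagger$ contain $n$ further independent covariate vectors, for example from halving the sample. Define $\check F$ as $\hat F$ is defined in (1), with $\mathbb X^\dagger$ in place of $\mathbb X$ and the same $\hat V$. Put
$$
\check\gamma=\mathbb E_n\check f_i\,\hat q(X_i^\dagger).
$$
On the original sample, this formula returns $\hat\gamma$.

#### 2.2.3 Choice of $\lambda$ and $h$

Let $s\ge1$ be a bound on the sparsity, and put $\lambda_0=\sqrt{\log(ed/s)/n}$. We call the tuning *admissible* if
$$
\lambda\ge20\lambda_0,\qquad \phi=o(d\lambda),\qquad h^2\lesssim\sqrt s\,\lambda .
$$
The order $\lambda_0$ is that of Bellec et al. [2] for least squares. The constant $20$ does not depend on the distribution. There is no lower bound on $h$, so the unsmoothed estimator is included.

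## 3 Asymptotic Properties

**Assumption 1** (Factor model). $\mathbb EZ=0$, $\operatorname{Cov}(f)=I_M$ and $\operatorname{Cov}(f,u)=0$. Moreover:

(a) For some $\nu\in[2,4]$, $\mathbb E|Z^\top v|^\nu\le C_1$ for all unit vectors $v$. If $\nu=2$, the variables $(Z^\top v)^2$ are also uniformly integrable over $v$ and $n$.

(b) $\lambda_{\min}(B^\top B)\ge d/C_2$, $\|B\|_{\max}\le C_3$ and $\lambda_{\min}\{\operatorname{Cov}(u)\}\ge C_4>0$.

**Assumption 2** (Sparsity). $\|\beta^*\|_0\le s$, $s\log(ed/s)=o(n)$ and $s=o(d)$.

**Assumption 3** (Kernel and noise). $K$ is a symmetric probability density with finite variance. The conditional density of $\varepsilon$ given $Z$ is $L_0$-Lipschitz, at most $\bar g$ everywhere, and at least $\underline g>0$ at zero.

Assumption 1 allows a volatility shared by $f$ and $u$. It covers, for example, the multivariate $t$ distribution with any fixed number of degrees of freedom above two. Assumption 3 allows heteroscedastic noise with no moments.

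Define
$$
r_n=\sqrt s\,\lambda+\frac{\phi}{\sqrt d}+b_n,\qquad
b_n=\begin{cases}(\phi/n)^{(\nu-1)/3}&\text{for ordinary PCA},\\ \phi/n&\text{for clipped PCA}.\end{cases}
$$
Also put $\kappa_n=n^{2/\nu-1}+d^{-1/2}$ and $R_i=1+\|f_i\|+\|u_i\|/\sqrt d$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, the tuning is admissible and $r_n\to0$. The following hold for either version of PCA.*

*(a) We have*
$$
\|\hat\beta-\beta^*\|=O_p(r_n),\qquad \|\hat\beta-\beta^*\|_1=O_p(r_n^2/\lambda).
$$
*For a new observation, the $L^2$ norm of $\hat q(X)-Z^\top\theta^*$ given the data is $O_p(r_n)$.*

*(b) There is an orthogonal matrix $H$ such that $\|\check F-F^\dagger H^\top\|_n=o_p(1)$ and*
$$
\|\check\gamma-H\gamma^*\|=O_p(r_n+\|\theta^*\|\kappa_n).
$$

*(c) If $r_n\max_iR_i=O_p(1)$, then (b) also holds with $(\hat F,F,\hat\gamma)$ in place of $(\check F,F^\dagger,\check\gamma)$.*

The matrix $H$ is needed because the factors are identified only up to rotation. The condition in (c) holds if $r_n=O(n^{-1/\nu})$. For sub-Gaussian $Z$, it holds if $r_n\sqrt{\log n}=O(1)$.

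Now let
$$
r_n^*=\sqrt{\frac{s\log(ed/s)}n}+\sqrt{\frac sd}.
$$

**Corollary 1.** *Suppose that Assumptions 1–3 hold and $\|\theta^*\|=O(1)$. Take $\lambda=20\lambda_0+d^{-1/2}$ and $h^2\lesssim r_n^*$. For ordinary PCA with $\nu\ge5/2$, and for clipped PCA with $\nu\ge2$,*
$$
\|\hat\beta-\beta^*\|=O_p(r_n^*),\qquad \|\hat\beta-\beta^*\|_1=O_p(\sqrt s\,r_n^*),\qquad \|\check\gamma-H\gamma^*\|=O_p(r_n^*+n^{2/\nu-1}).
$$

Indeed, $\phi\le C\sqrt s\|\theta^*\|=o(\sqrt d)$, so the tuning is admissible. In both cases $b_n\lesssim\sqrt{\phi/n}\lesssim r_n^*$.

**Remark 3.1** (Comparison with [21]). Besides its stated assumptions, the proof in [21] uses $\|\theta^*\|_1\lesssim s$. It also needs its penalty to dominate $s\sqrt{\log n/d}$, which amounts to $n\lesssim d\log d$. In that setting, parts (a) and (c) apply to the same estimator with $\nu=4$ and $\lambda=20\lambda_0$. They reduce the $\ell_2$ bound of [21] by a factor of order at least $\sqrt{s\log n}$, and at least $s\sqrt{\log n}$ when $\|\theta^*\|=O(1)$.

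**Remark 3.2** (Origin of the exponent). In ordinary PCA, observation $i$ helps to choose the directions onto which it is then projected. This causes an error of order $R_i^3/n$ in its estimated factor. The quantile score is bounded, so the effect on the regression is governed by $\mathbb E\{R\min(1,\phi R^3/n)\}$. Under $\nu$ moments this is at most of order $(\phi/n)^{(\nu-1)/3}$, and the exponent equals $1/2$ at $\nu=5/2$. Clipping reduces $R_i^3/n$ to $R_i/n$.

## 4 Sharpness of the Moment Thresholds

The first lower bound shows that the term $b_n$ is a real bias of the original estimator.

**Theorem 2.** *Let $\nu\in(2,4]$ and $1\le\phi_n=o(n)$. There are models satisfying Assumptions 1–3, with $M=s=1$, $d=n^4$, $\tau=1/2$, $\phi=\phi_n$ and independent standard normal noise, that have the following property. For ordinary PCA and every admissible tuning with $\lambda\to0$,*
$$
\Pr\big[\|\hat\beta-\beta^*\|\ge c\{\lambda+(\phi_n/n)^{(\nu-1)/3}\}\big]\to1 .
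$$

Take $\phi_n=1$ and $\nu<5/2$. Then ordinary PCA has error at least $cn^{-(\nu-1)/3}$. On the same models, clipped PCA has error $O_p(\sqrt{\log n/n})$.

The second lower bound applies to all estimators. Let $\mathcal P_\nu$ be the class of models satisfying Assumptions 1 and 3, $\|\beta^*\|_0\le s$ and $\|\theta^*\|\le1$. Here the upper constants in the assumptions are fixed and large enough, and the lower constants are fixed and small enough.

**Theorem 3.** *Let $\nu\in(2,4]$, and let $(n,d,s)$ grow as in Assumption 2. For large $n$,*
$$
\inf_{\tilde\beta}\sup_{\mathcal P_\nu}\Pr\big(\|\tilde\beta-\beta^*\|\ge cr_n^*\big)\ge c,\qquad
\inf_{\tilde\gamma}\sup_{\mathcal P_\nu}\Pr\Big(\min_{H^\top H=I}\|\tilde\gamma-H\gamma^*\|\ge cn^{2/\nu-1}\Big)\ge c .
$$

Corollary 1 holds along every sequence of models, and hence uniformly over $\mathcal P_\nu$. The minimax rates in probability are therefore $r_n^*$ for $\beta^*$ and $r_n^*+n^{2/\nu-1}$ for $\theta^*$.

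## 5 Discussion

Heavy-tailed covariates affect FAQR at three levels. Two moments suffice for the sparse effects, ordinary principal components raise the requirement to $5/2$, and root-$n$ estimation of the dense effects requires four.

The results concern independent observations, a fixed quantile level and a known number of pervasive factors. Theorems 1 and 2 do not cover penalties below $20\lambda_0$, a constant that we have not optimized. We also leave open whether the extra condition in Theorem 1(c) can be dropped.

# Supplementary Materials

Throughout, $r=r_n$. We begin with some consequences of the assumptions.

By Jensen's inequality, $\mathbb ER_i^\nu\le C$ and $R_i^2$ is uniformly integrable. Hence
$$
\mathbb E_nR_i^2=O_p(1),\quad \max_iR_i=o_p(\sqrt n),\quad \max_iR_i=O_p(n^{1/\nu}),\quad F^\top F/n=I_M+o_p(1).
$$
Also, $\|X_i\|\le C\sqrt d\,R_i$.

For $T\ge1$ we have $x^2\mathbb I(|x|\le T)\le T^2\min(|x|,1)$. Uniform integrability and the lower bound on $\operatorname{Cov}(Z)$ therefore give
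$$
\mathbb E\min(|Z^\top v|,1)\ge c_0>0\quad\text{for all unit vectors }v. \tag{S.1}
$$

Finally, $n^{-1}\le\lambda^2$, $\phi=o(d\lambda)$ and $s=o(d)$. Since $b_n\le(\phi/n)^{1/3}$ for large $n$,
$$
(\phi/n)^{1/3}=o(d^{1/3}\lambda),\qquad r=o(\sqrt d\,\lambda). \tag{S.2}
$$

## S1 Proof of Theorem 1

Three lemmas are needed. The first combines Panchenko's idea of a normalization that is symmetric in a ghost sample [16] with a contraction inequality of the type in [13].

**Lemma 1.** *Let $(z_i,\psi_i)$, $i\le n$, be independent. Here $z_i$ is a square-integrable random vector, and $\psi_i$ is a random $1$-Lipschitz function with $\psi_i(0)=0$. Put*
$$
\mathbb G(v)=\mathbb E_n\{\psi_i(z_i^\top v)-\mathbb E\psi_i(z_i^\top v)\},\qquad \mu_j^2=\mathbb E_nz_{ij}^2,\qquad \bar\mu_j^2=\mathbb E\mu_j^2 .
$$
*For all $\varrho>0$ and $a_j\ge0$,*
$$
\mathbb E\sup_{\|v\|\le\varrho}\Big\{|\mathbb G(v)|-\frac2{\sqrt n}\sum_ja_j(\mu_j+\bar\mu_j)|v_j|\Big\}\le\frac{8\varrho}{\sqrt n}\Big(\sum_j\bar\mu_j^2e^{-a_j^2/2}\Big)^{1/2}.
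$$

*Proof.* The suprema for $\mathbb G$ and $-\mathbb G$ are both nonnegative. It therefore suffices to treat $\mathbb G$ and obtain the constant $4$.

Take an independent copy of the sample, with column norms $\mu_j'$. We have $\mathbb E\mu_j'\le\bar\mu_j$ and $\mu_j+\mu_j'\ge(\mu_j^2+\mu_j'^2)^{1/2}$. The last quantity dominates both $\mu_j$ and $\mu'_j$, and it is unchanged when an observation is exchanged with its copy. Jensen's inequality and symmetrization with independent signs $\eta_i$ thus give the upper bound
$$
2\,\mathbb E\sup_{\|v\|\le\varrho}\Big\{\mathbb E_n\eta_i\psi_i(z_i^\top v)-n^{-1/2}\sum_ja_j\mu_j|v_j|\Big\}.
$$

Replacing $\psi_i$ by the identity can only increase this expression. Indeed, for any bounded function $P$, the average of $\sup_v\{P(v)+\eta_i\psi_i(z_i^\top v)\}$ over $\eta_i$ is at most
$$
\tfrac12\sup_{v,v'}\{P(v)+P(v')+|z_i^\top(v-v')|\},
$$
and the absolute value can be dropped by symmetry in $v,v'$. Apply this to each $i$ in turn.

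With $g_j=\sum_i\eta_iz_{ij}/(\sqrt n\mu_j)$ and $0/0=0$, the resulting expression is at most
$$
\frac{2\varrho}{\sqrt n}\,\mathbb E\Big\{\sum_j\mu_j^2(|g_j|-a_j)_+^2\Big\}^{1/2}.
$$
Given the $z_i$, Hoeffding's inequality yields $\mathbb E(|g_j|-a_j)_+^2\le4e^{-a_j^2/2}$. Jensen's inequality completes the proof. ∎

We usually take $a_j^2=2\log(ed/s)$. If $\sum_j\bar\mu_j^2=O(d)$, Markov's inequality then gives, simultaneously for $\|v\|\le\varrho$,
$$
|\mathbb G(v)|\le\sqrt8\,\lambda_0\sum_j(\mu_j+\bar\mu_j)|v_j|+O_p(\sqrt{s/n})\,\varrho . \tag{S.3}
$$
The tail bound for the $O_p$ term does not depend on $\varrho$. When the lemma is applied conditionally, $\sum_j\bar\mu_j^2=O_p(d)$ is enough.

The next lemma separates the diagonal of a Gram matrix from its other entries, a step also central to heteroskedastic PCA [22]. Let $k=3$ for ordinary PCA and $k=1$ for clipped PCA.

**Lemma 2.** *W.h.p., the singular values of $J=B^\top\hat V$ lie in $[c\sqrt d,C\sqrt d]$, and $D=-U\hat VJ^{-1}$ can be written as $D'+D''$ with*
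$$
\|D'\|_n=O_p(d^{-1/2}),\qquad \|D_i''\|\le CR_i^k/n\quad\text{for all }i .
$$

*Proof.* For $i\ne l$, independence gives $\mathbb E(u_i^\top u_l)^2\le Cd$ and $\mathbb E(u_i^\top X_l)^2\le Cd$. The off-diagonal parts of $UU^\top$ and $U\mathbb X^\top$ therefore have Frobenius norm $O_p(n\sqrt d)$. In particular,
$$
\|U\|^2\le\max_i\|u_i\|^2+O_p(n\sqrt d)=o_p(nd).
$$

Choose a constant $T$ with $\mathbb E\|f_i\|^2\mathbb I(R_i>T)\le1/2$. The weights are at most one, and they are bounded below on $\{R_i\le T\}$. Hence the singular values of $\Omega F/\sqrt n$ lie in $[c,C]$ w.h.p.

Let $\Lambda$ be the diagonal matrix of the $M$ largest eigenvalues of $\mathbb X^\top\Omega^2\mathbb X/(nd)$. By Weyl's inequality, these lie in $[c,C]$ w.h.p. Their square roots are the singular values of
$$
\Omega\mathbb X\hat V/\sqrt{nd}=(\Omega F/\sqrt n)(J/\sqrt d)+o_p(1).
$$
Together with $\|B\|\le C\sqrt d$, this proves the claim about $J$.

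The eigenvector equation gives
$$
D=-\frac1{nd}U\mathbb X^\top L,\qquad L=\Omega^2\mathbb X\hat V\Lambda^{-1}J^{-1},\qquad \|L_i\|\le C\omega_i^2\|X_i\|/\sqrt d\le CR_i .
$$
Let $D'$ be the contribution of the off-diagonal part of $U\mathbb X^\top$. Then $\|D'\|_n=O_p(d^{-1/2})\|L\|_n=O_p(d^{-1/2})$. The diagonal contributes
$$
D_i''=-\frac{u_i^\top X_i}{nd}L_i,\qquad \|D_i''\|\le\frac{CR_i}n\cdot\frac{\omega_i^2\|X_i\|^2}d. \tag{S.4}
$$
The last factor is at most $CR_i^2$ for ordinary PCA and at most $1$ for clipped PCA. ∎

Since $R_i^k\le R_i^3$, it follows that
$$
\mathbb E_n\|D_i''\|=o_p(n^{-1/2}),\qquad \|D\|_n=o_p(1),\qquad \|D\|_n=O_p(\kappa_n). \tag{S.5}
$$

Define
$$
\tilde F=F-D=\mathbb X\hat VJ^{-1},\qquad \tilde U=U+DB^\top,\qquad \tilde{\mathbb Z}=(\tilde U,\tilde F),
$$
so that $\mathbb X=\tilde FB^\top+\tilde U$. Let $A=(\hat V^\top\mathbb X^\top\mathbb X\hat V/n)^{1/2}J^{-1}$ and $\Pi=\hat F^\top\tilde U/n$. Then
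$$
\hat WA=\hat VJ^{-1},\qquad \hat FA=\tilde F,\qquad \hat B^\top=AB^\top+\Pi,\qquad \hat U=\tilde U-\hat F\Pi. \tag{S.6}
$$
Moreover, $A^\top A=\tilde F^\top\tilde F/n=I_M+o_p(1)$. Write $\sigma_j=\|\mathbb Z_{\cdot j}\|_n$. These column norms need not be uniformly bounded, so the next lemma controls relative errors.

**Lemma 3.** *W.h.p., $\min_j\sigma_j\ge c$. Uniformly in $j\le d+M$, $\|\tilde{\mathbb Z}_{\cdot j}\|_n=\{1+o_p(1)\}\sigma_j$. Uniformly in $j\le d$,*
$$
\|\Pi_{\cdot j}\|=o_p(1)\sigma_j,\qquad \hat\sigma_j=\{1+o_p(1)\}\sigma_j .
$$

*Proof.* We have $\sigma_j\ge\mathbb E_n\min(|Z_{ij}|,1)$ and $\log(ed)\le s\log(ed/s)=o(n)$. The first claim follows from (S.1), Hoeffding's inequality and a union bound. The second follows from $\|\tilde{\mathbb Z}_{\cdot j}-\mathbb Z_{\cdot j}\|_n\le C\|D\|_n$.

Let $y$ be the constant $1$ or a coordinate of $f$, so that $\mathbb Eyu_j=0$. Put $T=(\sqrt s\lambda_0)^{-1/2}\to\infty$ and $\bar y=y\mathbb I(|y|\le T)$. Apply (S.3) at the coordinate vectors, with $z_i=u_i$ and $\psi_i(x)=\bar y_ix/T$. This gives
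$$
|\mathbb E_n\bar y_iu_{ij}-\mathbb E\bar yu_j|=o_p(1)\sigma_j\quad\text{uniformly in }j.
$$
By Cauchy–Schwarz, undoing the truncation costs at most $\|y-\bar y\|_n\sigma_j+C\{\mathbb E(y-\bar y)^2\}^{1/2}$. This is $o_p(1)\sigma_j$ by uniform integrability.

Thus $|\mathbb E_nu_{ij}|+\|\mathbb E_nf_iu_{ij}\|=o_p(1)\sigma_j$ uniformly in $j$. The remaining claims follow from
$$
\Pi_{\cdot j}=A^{-\top}(F-D)^\top(U_{\cdot j}+DB_j)/n,\qquad \|\hat U_{\cdot j}-U_{\cdot j}\|_n\le C\|D\|_n+\|\Pi_{\cdot j}\|. \qquad ∎
$$

**Proof of Theorem 1.** We reparametrize $\theta=(\beta,\gamma)$ by $v=(\delta,\zeta)$, where
$$
\beta=\beta^*+\delta,\qquad \gamma=A(\gamma^*+\zeta)+\Pi\beta .
$$
This is an affine bijection, and (S.6) gives $\hat Z_i^\top\theta=\tilde Z_i^\top(\theta^*+v)$. Consequently,
$$
Y_i-\hat Z_i^\top\theta=\varepsilon_i+w_i-t_i,\qquad t_i=\tilde Z_i^\top v,\qquad w_i=D_i^\top\varphi^* .
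$$
Split $w=w'+w''$ according to $D=D'+D''$. Let $\mathcal L(v)$ be the convex objective in (2), and put $N(v)=\sum_j\sigma_j|v_j|$. By Lemma 3,
$$
|t_i-Z_i^\top v|=|D_i^\top(B^\top\delta-\zeta)|\le C\|D_i\|N(v). \tag{S.7}
$$
Fix $\alpha\ge1$ and let $\varrho=\alpha r\to0$. The bounds below hold w.h.p., simultaneously for $\|v\|\le\varrho$. The tail bounds for the $O_p$ terms in Step I do not depend on $\alpha$.

*Step I: Lower bound for the objective.* Let $G_i$ be the conditional distribution function of $\varepsilon_i$, and set
$$
m_i(x)=\mathbb E\{\ell_h(\varepsilon_i-x)-\ell_h(\varepsilon_i)\mid Z_i\}.
$$
Then $m_i'(x)=\int G_i(x-hz)K(z)\,dz-\tau$. By Assumption 3 and $h\to0$,
$$
|m_i'(0)|\le Ch^2,\qquad 0\le m_i''\le\bar g,\qquad m_i''(x)\ge\underline g/2\ \text{ for }|x|\le\underline g/(4L_0).
$$
With $\Upsilon(x)=\min(x^2,|x|)$, it follows that
$$
c\Upsilon(x)-Ch^4\le m_i(x)\le C(x^2+h^4).
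$$
We also have $\Upsilon(x+y)\le4\Upsilon(x)+4\Upsilon(y)$ and $|m_i'(x)-m_i'(y)|\le\min(1,\bar g|x-y|)$. Put $\chi_i=\min(1,C\phi R_i^k/n)$, which depends only on $Z_i$. Lemma 2 gives
$$
\begin{aligned}
m_i(t_i-w_i)-m_i(-w_i)&\ge m_i(t_i-w_i')-m_i(-w_i')-\chi_i|t_i|\\
&\ge c\Upsilon(t_i)-C(w_i'^2+h^4)-\chi_i|t_i| .
\end{aligned} \tag{S.8}
$$
Here $\mathbb E_nw_i'^2+h^4=O_p(r^2)$.

**The term involving $\chi_i$.** Suppose first that $k=3$. Since $\chi_i\le1$ and $\nu/(\nu-1)\ge\nu/3$, Hölder's inequality gives
$$
\mathbb E\chi_i|Z_i^\top v|\le C\varrho\,(\mathbb E\chi_i^{\nu/3})^{(\nu-1)/\nu}\le Cb_n\varrho .
$$
For $k=1$, the bound $Cb_n\varrho$ follows from Cauchy–Schwarz.

Apply (S.3) with $z_i=\chi_iZ_i$ and $\psi_i=|\cdot|$. Here $\mu_j\le\sigma_j$. Also $\max_j\bar\mu_j\to0$ by uniform integrability, because $\chi_i\to0$ in probability. Hence
$$
\mathbb E_n\chi_i|Z_i^\top v|\le3\lambda_0N(v)+O_p(r)\varrho .
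$$
Next, $\mathbb E\chi_i^2\le\mathbb E\chi_i^{2/3}\le C(\phi/n)^{2/3}$. By (S.2) and (S.5),
$$
\mathbb E_n\chi_i\|D_i\|\le\|\chi\|_n\|D'\|_n+\mathbb E_n\|D_i''\|=o_p(\lambda).
$$
Using (S.7), we obtain
$$
\mathbb E_n\chi_i|t_i|\le\{3\lambda_0+o_p(\lambda)\}N(v)+O_p(r)\varrho. \tag{S.9}
$$

**The noise.** Given $\mathbb Z$, the quantities $\tilde Z_i$ and $w_i$ are fixed and the errors are independent. Apply (S.3) conditionally, with $z_i=\tilde Z_i$ and $\psi_i(x)=\ell_h(\varepsilon_i+w_i-x)-\ell_h(\varepsilon_i+w_i)$. By Lemma 3, the increment of the empirical loss differs from its conditional mean by at most
$$
6\lambda_0N(v)+O_p(\sqrt{s/n})\varrho. \tag{S.10}
$$

**The penalty.** Let $S$ be the support of $\beta^*$. Then $\sum_{j\in S}\sigma_j^2=O_p(s)$, and $\hat\sigma_j\le1$ for $j>d$. By Lemma 3, the increment of the penalty is at least
$$
\begin{aligned}
&\lambda\sum_{j\le d}\hat\sigma_j|\delta_j|-2\lambda\sum_{j\in S}\hat\sigma_j|\delta_j|-\lambda\sqrt M\|A\zeta+\Pi\delta\|\\
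&\qquad\ge\{1-o_p(1)\}\lambda N(v)-O_p(\sqrt s\lambda)\varrho .
\end{aligned}
$$

Combining this with (S.8)–(S.10) and $9\lambda_0\le0.45\lambda$ gives
$$
\mathcal L(v)-\mathcal L(0)\ge c\,\mathbb E_n\Upsilon(t_i)+\tfrac12\lambda N(v)-O_p(r)\varrho. \tag{S.11}
$$

*Step II: Curvature.* We use a small-ball argument in the sense of Mendelson [14]. Suppose that $\|v\|=\varrho$ and $\lambda N(v)\le\varrho^2$. Apply (S.1), and apply (S.3) with $z_i=Z_i$ and $\psi_i(x)=\min(|x|,\varrho)$. This gives
$$
\mathbb E_n\min(|Z_i^\top v|,\varrho)\ge c_0\varrho-C\varrho^2-o_p(\varrho).
$$
By (S.7), Lemma 2, (S.5) and (S.2),
$$
\mathbb E_n|t_i-Z_i^\top v|\le\frac{C\varrho^2}{\lambda}\{O_p(d^{-1/2})+o_p(n^{-1/2})\}=o_p(\varrho).
$$
Since $\varrho\le1$ for large $n$,
$$
\mathbb E_n\Upsilon(t_i)\ge\{\mathbb E_n\min(|t_i|,\varrho)\}^2\ge c_0^2\varrho^2/4 .
$$

*Step III: Proof of (a).* Consider the convex set $\{v:\|v\|\le\varrho,\ \lambda N(v)\le\varrho^2\}$. On its boundary, Steps I and II give
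$$
\mathcal L(v)-\mathcal L(0)\ge\varrho r\{c\alpha-O_p(1)\}.
$$
For large $\alpha$, the right side is positive with probability arbitrarily close to one. By convexity, every minimizer $\hat v$ then lies in the set. Applying (S.11) at $\hat v$ shows that
$$
\|\hat v\|=O_p(r),\qquad N(\hat v)=O_p(r^2/\lambda),\qquad \mathbb E_n\Upsilon(\hat t_i)=O_p(r^2). \tag{S.12}
$$
This proves the bounds for $\hat\beta$.

For a new observation, put $D(X)=-J^{-\top}\hat V^\top u$. Given the data, its $L^2$ norm is at most $Cd^{-1/2}$. By (S.6),
$$
\hat q(X)-Z^\top\theta^*=Z^\top\hat v+D(X)^\top(B^\top\hat\delta-\hat\zeta-\varphi^*).
$$
The $L^2$ norm of the right side is $O_p\{r+(r^2/\lambda+\phi)/\sqrt d\}$, which is $O_p(r)$ by (S.2).

*Step IV: Proof of (b) and (c).* The von Bahr–Esseen inequality [20] states that $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$ for independent centered variables and $1\le p\le2$. With $q=\mathbb Z\theta^*$ and $p=\nu/2$, it gives
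$$
F^\top F/n=I_M+O_p(n^{2/\nu-1}),\qquad F^\top q/n=\gamma^*+O_p(\|\theta^*\|n^{2/\nu-1}).
$$
Let $H$ be the orthogonal polar factor of $A$. By (S.5), $A^{-\top}-H$ is both $o_p(1)$ and $O_p(\kappa_n)$. Since $\hat F=(F-D)A^{-1}$,
$$
\|\hat F-FH^\top\|_n=o_p(1),\qquad \hat F^\top q/n=H\gamma^*+O_p(\|\theta^*\|\kappa_n). \tag{S.13}
$$

In the second sample, $D^\dagger=-U^\dagger\hat VJ^{-1}$ satisfies $\|D^\dagger\|_n=O_p(d^{-1/2})$. Hence (S.13) also holds for $(\check F,F^\dagger,q^\dagger)$, with its own matrix $H$. By part (a) and Markov's inequality, $\mathbb E_n\{\hat q(X_i^\dagger)-q_i^\dagger\}^2=O_p(r^2)$. Since $\check F^\top\check F/n=I_M$, part (b) follows.

For (c), the identity $\hat F^\top\hat U=0$ gives $\hat\gamma=\hat F^\top(q-w+\hat t)/n$. Also $\|\hat f_i\|\le CR_i$. Splitting according to whether $|\hat t_i|\le1$ and using (S.12),
$$
\|\hat F^\top\hat t/n\|=O_p(r+r^2\max_iR_i)=O_p(r).
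$$
By Lemma 2,
$$
\|\hat F^\top w/n\|\le O_p(\phi/\sqrt d)+C\phi\,n^{-1}\mathbb E_nR_i^4 .
$$
We have $\phi\le C\sqrt s\|\theta^*\|$ and $\sqrt{s/n}\max_iR_i=O_p(1)$. Moreover, $\sum_iR_i^3=O_p(n^{\max(1,3/\nu)})$. The last term is therefore
$$
O_p\big(\|\theta^*\|n^{\max(-1/2,\,3/\nu-3/2)}\big)=O_p(\|\theta^*\|\kappa_n).
$$
Together with (S.13), this proves (c). ∎

## S2 Proof of Theorem 2

Put $T=(n/\phi)^{1/3}\to\infty$ and $p=T^{-\nu}$, so that $pT=b_n$ and $pT^2\to0$. Let $\xi$ equal $T$ with probability $p$ and $\xi_*$ otherwise, where $\xi_*\to1$ is chosen so that $\mathbb E\xi^2=1$. Let $\eta_0,\dots,\eta_d$ be independent uniform signs, independent of $\xi$. Set $\xi'=T$ if $\xi=T$ and $\eta_0=\eta_1$, and set $\xi'=1$ otherwise. Define
$$
f=\xi\eta_0,\qquad u_1=\xi\eta_1,\qquad u_j=\xi'\eta_j\quad(j\ge2),
$$
$$
B=(0,1,\dots,1)^\top,\qquad \beta^*=(1,0,\dots,0)^\top,\qquad \gamma^*=\phi .
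$$
The coordinates of $Z$ are centered and uncorrelated, with variances in $[1,2]$. Both $\mathbb E\xi^\nu$ and $\mathbb E\xi'^\nu$ are at most $2$, so Khintchine's inequality verifies Assumption 1.

In this model $\varphi^*=\phi$, $r\asymp\lambda+b_n\to0$ and $n^{-1/2}=o(\lambda_0)=o(r)$. All the functions $m_i$ equal one function $m$. Its derivative is odd, with $|m'|\le1$ and $0\le m''\le1$. We call $(\xi_i,\eta_{i0},\eta_{i1})$ the *type* of observation $i$. There are eight types.

*Step I: The factor error.* In (S.4) we now have $L_i=(f_i-D_i)/\Lambda$. Since $d=n^4$,
$$
\max_i|u_i^\top X_i/d-\xi_i'^2|\le T^2/d+T\max_i|u_i^\top B|/d=O_p(n^{-1}).
$$
Lemma 2 and $R_i\le C\xi_i$ give $\phi\|D\|_n=O_p(T^{-3}+\sqrt p)=O_p(1/T)$. With $\bar D_i=-\xi_i'^2f_i/(n\Lambda)$, it follows that
$$
\phi\|D-\bar D\|_n\le O_p(\phi n^{-2})+CT^2n^{-1}\phi\|D\|_n=o_p(n^{-1/2}).
$$

Write $v=(x,\delta_-,\zeta)$ with $x=\delta_1$. At $\delta_-=0$, the value of $t_i-w_i$ is
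$$
y_i(x,\zeta)=xu_{i1}+\zeta f_i-(\phi+\zeta)D_i .
$$
Define $\bar y_i$ in the same way, with $\bar D_i$ in place of $D_i$. Then $\|y-\bar y\|_n=o_p(n^{-1/2})$ uniformly in $x$ and $|\zeta|\le1$. Moreover, $\bar y_i$ depends on $i$ only through its type.

*Step II: Reduction to the first coordinate.* Condition on the types. Apply Hoeffding's inequality with a union bound over $j\ge2$ and the $2^8$ sign-valued functions of the type. By convexity, w.h.p.,
$$
|\mathbb E_n\psi(\mathrm{type}_i)u_{ij}|\le2\lambda_0\sigma_j
$$
for all $j\ge2$ and all functions $\psi$ bounded by one. Also $\mathbb E_n|D_i|=o_p(n^{-1/2})$. With Step I, this gives
$$
|\mathbb E_nm'\{y_i(x,\zeta)\}\tilde u_{ij}|\le3\lambda_0\sigma_j
$$
for all $j\ge2$, all $x$ and all $|\zeta|\le1$.

Put $\Phi(x)=\mathbb E_nm\{y_i(x,\hat\zeta)\}$ and $N_-=\sum_{j=2}^d\sigma_j|\hat\delta_j|$. Convexity of $m$ implies
$$
\mathbb E_nm(\hat t_i-w_i)\ge\Phi(\hat x)-3\lambda_0N_- .
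$$

We compare $\hat v$ with $v^\circ=(\hat x-z,0,\hat\zeta)$, where $z=c_1r$ for a small constant $c_1$. By (S.12), both vectors have norm $O_p(r)$. Apply Lemma 1 as in (S.10), but with $a_1=a_{d+1}=0$. The noise terms at the two points then total at most $6\lambda_0N_-+O_p(r/\sqrt n)$.

We have $\sigma_1\to1$ in probability and $1+\hat x-z>0$ w.h.p. By Lemma 3, moving from $\hat v$ to $v^\circ$ lowers the penalty by at least $\{1-o_p(1)\}\lambda(z+N_-)$. Since $\lambda\ge20\lambda_0$,
$$
0\le\mathcal L(v^\circ)-\mathcal L(\hat v)\le\Phi(\hat x-z)-\Phi(\hat x)-\lambda z/2+o_p(r^2).
$$
As $0\le\Phi''\le\sigma_1^2\le2$, we conclude that
$$
2|\hat x|\ge\Phi'(0)+\lambda/2-c_1r-o_p(r). \tag{S.14}
$$

*Step III: The bias of the score.* By Step I,
$$
\Phi'(0)=\mathbb E_nm'\{\bar y_i(0,\hat\zeta)\}u_{i1}+o_p(r).
$$

On the rows with $\xi_i=\xi_*$, the value $\bar y_i(0,\hat\zeta)$ is a common multiple of $\eta_{i0}$. Since $m'$ is odd, their contribution is at most $|\mathbb E_n\mathbb I(\xi_i=\xi_*)\eta_{i0}\eta_{i1}|=O_p(n^{-1/2})$ in absolute value.

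On the rows with $\xi_i=T$, replacing $\hat\zeta$ by zero changes the contribution by $O_p(rpT^2)=o_p(r)$. After this replacement there are two cases.

- If $\eta_{i0}\ne\eta_{i1}$, then $|\bar y_i|\le CT^{-2}$. These rows contribute $O_p(p/T)=o_p(r)$.
- If $\eta_{i0}=\eta_{i1}$, then $\bar y_i=\eta_{i1}/\Lambda$, so $m'(\bar y_i)u_{i1}=Tm'(1/\Lambda)$. These rows form a fraction $p/2+O_p(\sqrt{p/n})$ of the sample.

Therefore
$$
\Phi'(0)=\tfrac12m'(1/\Lambda)\,b_n+o_p(r).
$$
Since $0<\Lambda\le C$ w.h.p. and $h\to0$, we have $m'(1/\Lambda)\ge c$. Taking $c_1$ small in (S.14) gives $|\hat\beta_1-\beta_1^*|=|\hat x|\ge cr$ w.h.p. ∎

## S3 Proof of Theorem 3

It suffices to treat $M=1$. For larger $M$, use the constructions below on the first $\lfloor d/M\rfloor$ coordinates. Then add independent Gaussian factors that have zero coefficients and load on disjoint blocks of the other coordinates.

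In each construction, $\varepsilon$ is independent of $Z$ and normal, with unit variance and $\tau$-quantile zero. Steps I and II together prove the first claim, and Step III proves the second.

*Step I: The term $\sqrt s\lambda_0$.* This is the standard argument of [17]. Take $Z\sim N(0,I)$, $B=\mathbf 1$ and $\gamma^*=0$. By the sparse Varshamov–Gilbert lemma, there are at least $\exp\{cs\log(ed/s)\}$ unit vectors that are $s$-sparse and have mutual distances at least $1/2$. Multiply them by $c'\sqrt s\lambda_0$ to obtain candidates for $\beta^*$.

Even if $\mathbb Z$ is observed, the pairwise Kullback–Leibler divergences are at most $2c'^2s\log(ed/s)$. For small $c'$, Fano's inequality gives a lower bound of order $\sqrt s\lambda_0$.

*Step II: The term $\sqrt{s/d}$.* Fan and Gu [7] prove a related obstruction for prediction. Here we construct two parameters with the same law of $(X,Y)$.

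Let $a$ have $s$ entries equal to $s^{-1/2}$ and the rest zero. Take $Z\sim N(0,I)$, $B=\mathbf 1$, $\beta^*=a/2$ and $\gamma^*=0$. Choose an acute angle $t$ with $\sin t=1/(4\sqrt d)$, and put
$$
f'=f\cos t+a^\top u\sin t,\qquad g=-f\sin t+a^\top u\cos t,\qquad \bar u=(I-aa^\top)u+ag .
$$
Then $(\bar u,f')$ is standard normal, and $X=B'f'+u'$ with
$$
B'=\mathbf 1\cos t+a\sin t,\qquad u'=\big[I+\{(\cos t-1)a-\mathbf 1\sin t\}a^\top\big]\bar u .
$$
The matrix in brackets is within $1/2$ of $I$ in operator norm. Hence this second representation also satisfies Assumption 1.

Let $\Delta=\cos t-\sqrt s\sin t\to1$. Substituting $f=(f'-a^\top X\sin t)/\Delta$ into $Y=a^\top X/2-\sqrt s f/2+\varepsilon$ gives $Y=u'^\top\beta'+f'\gamma'+\varepsilon$, where
$$
\beta'=\beta^*+\frac{\sqrt s\sin t}{2\Delta}\,a,\qquad \gamma'=\frac{\sin t}2 .
$$
For large $n$, both models belong to $\mathcal P_\nu$, and $\|\beta'-\beta^*\|\ge c\sqrt{s/d}$. They give the same law to the data. In one of them, therefore, any estimator errs by at least half this distance with probability at least $1/2$.

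*Step III: The term $n^{2/\nu-1}$.* We use a rare atom, as in the lower bounds for heavy-tailed means in [5]. Let
$$
X=\mathbf 1g+(z,u_2,\dots,u_d)^\top,\qquad Y=z/2+\varepsilon,
$$
where $u_2,\dots,u_d$ are independent standard normal variables, independent of $(g,z)$.

Under $P_0$, let $(g,z)\sim N(0,I_2)$. This is a model in $\mathcal P_\nu$ with $\gamma^*=0$.

Under $P_1$, replace $(g,z)$ with probability $\pi=1/(4n)$ by $\pm(T,T)$, where $T=n^{1/\nu}$ and the sign is uniform. Put $\varsigma^2=1-\pi+\pi T^2\to1$ and $\vartheta=\pi T^2/\varsigma\asymp n^{2/\nu-1}$. With $e_1$ the first coordinate vector, the representation
$$
f=g/\varsigma,\qquad u_1=z-\vartheta f,\qquad B=\varsigma\mathbf 1+\vartheta e_1,\qquad \beta^*=e_1/2,\qquad \gamma^*=\vartheta/2
$$
has uncorrelated latent variables with variances tending to one. It satisfies the moment condition because $\pi T^\nu=1/4$. Thus $P_1\in\mathcal P_\nu$ for large $n$.

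The two laws of the sample are within $n\pi=1/4$ in total variation, while their values of $|\gamma^*|$ differ by $\vartheta/2$. In one of the two models, any estimator therefore has $\min_H|\tilde\gamma-H\gamma^*|\ge\vartheta/4$ with probability at least $3/8$. ∎
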